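\documentclass[11pt]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathtt{o}}
\newcommand{\Te}{\mathtt{e}}
\newcommand{\CT}{\mathsf{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\fair}{\oplus_{1/2}}
\newcommand{\seq}[1]{\widetilde{#1}}
\newcommand{\Mul}{\mathit{Mul}}
\newcommand{\Race}{\mathit{Race}}
\newcommand{\Loop}{\mathit{Loop}}
\newcommand{\All}{\mathit{All}}

\title[Almost Sure Termination of Order-2 PHORS]{A Short Proof that Almost Sure Termination\\ of Order-2 PHORS is Undecidable}
\author{Claude}
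\date{Autonomous unpublished manuscript}
\keywords{probabilistic programs, higher-order recursion schemes, almost sure termination, counter machines}

\begin{document}

\begin{abstract}
Probabilistic higher-order recursion schemes (PHORS) model functional programs that make random choices. Kobayashi, Dal Lago and Grellois derived from Hilbert's tenth problem that almost sure termination of order-2 PHORS is undecidable. An appendix later added to their paper sharpens this to $\Pi^0_2$-completeness. We give a short proof of the sharper statement, by a reduction from counter machines that uses one rule per instruction and six further rules. The simulation is restarted whenever a fair coin says so, and its errors never have to be detected. The same construction shows that no algorithm approximates the termination probability of order-2 PHORS within a fixed error smaller than $1/2$.
\end{abstract}

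\maketitle

\section{Introduction}
\label{sec:intro}

A basic question about a probabilistic program is whether it terminates \emph{almost surely}, that is, with probability $1$. The question is decidable for first-order recursive programs over finite data~\cite{EY09}. Without probabilities, termination is decidable even for simply typed higher-order recursive programs over finite data~\cite{Ong06}. Kobayashi, Dal Lago and Grellois~\cite{KDG20} introduced PHORS to study the two features together. Their main theorem is that almost sure termination is undecidable, and in fact $\Pi^0_1$-hard, already at order 2.

We know of two proofs. The original one~\cite[Section~3]{KDG20} rests on the unsolvability of Hilbert's tenth problem. It enumerates tuples of natural numbers, maintains a table of monomials in them, and compares two polynomials by means of a random walk. The second one, in Appendix~C of the revised version~\cite{KDGrev}, starts from counter machines and gives $\Pi^0_2$-completeness. Its zero tests may give wrong answers, after which the simulation may run forever. To stop such runs, it carries a measure of confidence that is updated, amplified and audited at every step.

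In the present paper we show that neither Diophantine equations nor error detection is needed. Consider the following program, where \texttt{f} and \texttt{g} are biased coins.
\begin{verbatim}
   let rec race f g =
     if f () then true else if g () then false else race f g
\end{verbatim}
If one coin is much more likely to succeed than the other, the program reliably tells us which, however small both probabilities are. We store a counter as the ratio of the biases of two coins, so that \texttt{race} is a zero test with a small error. Before each simulated instruction, we toss a fair coin to decide whether to abandon the simulation and start a new \emph{round} with more reliable tests. Every round then ends almost surely, whatever errors it contains. If the machine halts in $T$ steps, each round terminates the program with probability at least $4^{-T}$, so almost surely some round does. If the machine does not halt, termination requires an error, and the total probability of an error is small.

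This one construction gives new proofs of the following results of~\cite{KDG20,KDGrev}.
\begin{enumerate}
\item[(i)] Almost sure termination of order-2 PHORS is $\Pi^0_2$-complete, hence $\Pi^0_1$-hard and undecidable (Theorem~\ref{th:main}).
\item[(ii)] The termination probability of order-2 PHORS can neither be compared with a rational threshold in $(0,1)$ nor be approximated within a fixed error smaller than $1/2$ (Corollary~\ref{cor:thresholds}).
\end{enumerate}
The only external result we use is the classical hardness of halting and totality for counter machines. Section~\ref{sec:phors} recalls the definitions, and Section~\ref{sec:proof} contains the whole proof. Section~\ref{sec:related} says which ideas come from earlier work, and Section~\ref{sec:conc} concludes.

\section{PHORS and Their Termination Probabilities}
\label{sec:phors}

We use the model of~\cite{KDG20}. \emph{Types} are given by $\kappa ::= \T \mid \kappa_1\to\kappa_2$, with $\mathit{order}(\T)=0$ and $\mathit{order}(\kappa_1\to\kappa_2)=\max(\mathit{order}(\kappa_1)+1,\mathit{order}(\kappa_2))$. \emph{Terms} are built by well-typed application from variables, non-terminals, and two constants of type $\T$, namely $\Te$ (termination) and $\Omega$ (divergence). A term without variables is \emph{closed}.

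\begin{definition}[PHORS]
A \emph{PHORS} $\G$ consists of finitely many typed non-terminals, among them a start symbol $S:\T$, and one rule
\[
F\,x_1\cdots x_m = u_L\oplus_p u_R
\]
for each non-terminal $F$. Here $p\in[0,1]$ is rational, and $F\,x_1\cdots x_m$, $u_L$ and $u_R$ are terms of type $\T$ with variables among $x_1,\ldots,x_m$. A right-hand side $u$ abbreviates $u\oplus_1\Omega$. The \emph{order} of $\G$ is the largest order of the type of a non-terminal.
\end{definition}

Rewriting takes place only at the head of a term: $F\,\seq{v}$ becomes $[\seq{v}/\seq{x}]u_L$ with probability $p$, and $[\seq{v}/\seq{x}]u_R$ with probability $1-p$. For a closed term $u:\T$, let $\Prob(u)\in[0,1]$ be the probability that $u$ reaches $\Te$ in finitely many steps. Thus $\Prob(\Te)=1$ and $\Prob(\Omega)=0$, and conditioning on the first step gives
\begin{equation}
\label{eq:step}
\Prob(F\,\seq{v}) = p\,\Prob([\seq{v}/\seq{x}]u_L)+(1-p)\,\Prob([\seq{v}/\seq{x}]u_R).
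\end{equation}
We put $\Prob(\G)=\Prob(S)$, and say that $\G$ \emph{terminates almost surely} if $\Prob(\G)=1$.

\section{Undecidability of Almost Sure Termination at Order 2}
\label{sec:proof}

We first fix the problem to be reduced. A \emph{counter machine} $M$ has $d\geq1$ counters ranging over $\Nat$ and finitely many instructions, labeled $1,2,\ldots$, of the following forms.
\begin{itemize}
\item $\mathtt{halt}$.
\item $\mathtt{inc}(i,\ell')$: increment counter $i$ and go to $\ell'$.
\item $\mathtt{test}(i,\ell',\ell'')$: if counter $i$ is zero, go to $\ell'$; otherwise decrement it and go to $\ell''$.
\end{itemize}
A \emph{configuration} $(\ell,n_1,\ldots,n_d)$ consists of a label and the values of the counters. On input $n$, the machine starts from $(1,n,0,\ldots,0)$. Every Turing machine can be effectively turned into a counter machine that halts on the same natural numbers~\cite{Minsky67,SS63}. The standard completeness results for Turing machines~\cite{Soare87} therefore carry over.

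\begin{fact}
\label{fact:cm}
Under many-one reductions, $\{(M,n)\mid M\text{ halts on }n\}$ is $\Sigma^0_1$-complete, and $\{M\mid M\text{ halts on every }n\in\Nat\}$ is $\Pi^0_2$-complete.
\end{fact}

Given $M$, let $\G_M$ be the PHORS in Figure~\ref{fig:rules}. The variables $x,y,k$ have type $\T$, and all other variables have type $\CT=\T\to\T\to\T$. Hence $\G_M$ has order 2. We shall show that it terminates almost surely if and only if $M$ halts on every input. The next three subsections treat the three groups of rules in turn.

\begin{figure}[ht]
\fbox{\begin{minipage}{.95\textwidth}
\begin{align*}
H\,x\,y &= x\fair y\\
\Mul\,f\,g\,x\,y &= f\,(g\,x\,y)\,y\\
\Race\,f\,g\,x\,y &= f\,x\,(g\,y\,(\Race\,f\,g\,x\,y))\\[2ex]
Q_\ell\,t\,\seq{z}\,k &= k\fair
\begin{cases}
\Te & \text{if $\ell$ is $\mathtt{halt}$}\\
Q_{\ell'}\,t\,\seq{z}^{\,+i}\,k & \text{if $\ell$ is $\mathtt{inc}(i,\ell')$}\\
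\Race\,a_i\,b_i\,(Q_{\ell'}\,t\,\seq{z}\,k)\,(Q_{\ell''}\,t\,\seq{z}^{\,-i}\,k) & \text{if $\ell$ is $\mathtt{test}(i,\ell',\ell'')$}
\end{cases}\\[2ex]
\Loop\,t\,c &= Q_1\;t\;\;c\;t^2\;\;\underbrace{t\;t^2\;\cdots\;t\;t^2}_{d-1\text{ pairs}}\;(\Loop\;t^2\,c^2)\\
\All\,c &= (\Loop\,H\,c)\fair(\All\,(c\cdot H^2))\\
S &= \All\,H
\end{align*}
\smallskip
\end{minipage}}
\caption{The PHORS $\G_M$. We write $f\cdot g$ for $\Mul\,f\,g$, and $f^m$ for a product of $m$ copies of $f$. The sequence $\seq{z}$ is $a_1\,b_1\cdots a_d\,b_d$. Replacing $a_i$ by $a_i\cdot t^2$ in it gives $\seq{z}^{\,+i}$, and replacing $b_i$ by $b_i\cdot t^2$ gives $\seq{z}^{\,-i}$.}
\label{fig:rules}
\end{figure}

\subsection{Multiplying and Comparing Coins}

A closed term $f:\CT$ is a \emph{coin} if there is a number $|f|\in(0,1)$, its \emph{bias}, such that
\[
\Prob(f\,u\,v)=|f|\,\Prob(u)+(1-|f|)\,\Prob(v)\qquad\text{for all closed }u,v:\T.
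\]
For example, $H$ is a coin of bias $1/2$.

\begin{lemma}
\label{lem:coins}
Let $f$ and $g$ be coins of biases $p$ and $q$. Then $f\cdot g$ is a coin of bias $pq$, and $\Race\,f\,g$ is a coin whose bias $\rho$ satisfies $\rho\leq p/q$ and $1-\rho\leq q/p$.
\end{lemma}

\begin{proof}
Put $X=\Prob(u)$, $Y=\Prob(v)$ and $R=\Prob(\Race\,f\,g\,u\,v)$. By~\eqref{eq:step},
\begin{align*}
\Prob(\Mul\,f\,g\,u\,v) &= p\,(qX+(1-q)Y)+(1-p)Y = pqX+(1-pq)Y,\\
R &= pX+(1-p)(qY+(1-q)R).
\end{align*}
The second equation gives $R=(pX+(1-p)qY)/D$, where $D=p+(1-p)q\geq\max(p,q)$. Hence $\rho=p/D\leq p/q$ and $1-\rho=(1-p)q/D\leq q/p$.
\end{proof}

\subsection{One Round of Simulation}

Fix a coin $t$ of bias $\tau\leq1/2$. A pair of coins $(a,b)$ \emph{represents} $n\in\Nat$ (relative to $t$) if
\[
|a|/|b|=\tau^{2n-1}.
\]
In that case $(a\cdot t^2,b)$ represents $n+1$ and, if $n>0$, $(a,b\cdot t^2)$ represents $n-1$. Moreover, Lemma~\ref{lem:coins} shows that $\Race\,a\,b$ is a zero test with error at most $\tau$:
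\begin{equation}
\label{eq:test}
|\Race\,a\,b|\geq1-\tau\quad\text{if }n=0,\qquad\qquad |\Race\,a\,b|\leq\tau\quad\text{if }n>0.
\end{equation}
The term $Q_\ell\,t\,a_1\,b_1\cdots a_d\,b_d\,\Omega$ \emph{represents} the configuration $(\ell,n_1,\ldots,n_d)$ if each $(a_i,b_i)$ represents $n_i$.

The last argument of $Q_\ell$ is where control goes when the round is abandoned. Part~(a) below thus says that a round ends almost surely. It holds for arbitrary coins, so it also covers runs in which a test has gone wrong.

\begin{lemma}
\label{lem:round}
Let $t$ be a coin of bias $\tau\leq1/2$.
\begin{enumerate}
\item[(a)] $\Prob(Q_\ell\,t\,\seq{z}\,\Te)=1$ for every label $\ell$ and every sequence $\seq{z}$ of $2d$ coins.
\item[(b)] If $u$ represents a configuration from which $M$ halts after $T$ instructions, counting the final $\mathtt{halt}$, then $\Prob(u)\geq4^{-T}$.
\item[(c)] If $u$ represents a configuration from which $M$ never halts, then $\Prob(u)\leq\tau$.
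\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $\mu$ be the infimum of these probabilities over all $\ell$ and $\seq{z}$. The termination probability of the right branch of the rule for $Q_\ell$ is $1$, or one of these probabilities, or (by Lemma~\ref{lem:coins}) a convex combination of two of them. Hence $\mu\geq\frac12+\frac12\mu$, and so $\mu=1$.

Now let $u$ represent a configuration. If its instruction is $\mathtt{halt}$, then $\Prob(u)=1/2$. Otherwise, by~\eqref{eq:step} and~\eqref{eq:test},
\[
\Prob(u)=\tfrac12\bigl((1-\delta)\,\Prob(u')+\delta w\bigr).
\]
Here $u'$ represents the next configuration, $\delta\leq\tau$ is the probability of the wrong branch of a test ($\delta=0$ for an increment), and $w\in[0,1]$. Therefore
\[
\tfrac14\,\Prob(u')\;\leq\;\Prob(u)\;\leq\;\tfrac12\,(\Prob(u')+\tau).
\]
The left inequality gives (b) by induction on $T$. For (c), let $\sigma$ be the supremum of $\Prob(u)$ over all terms $u$ as in (c). If $u$ is such a term, so is $u'$. The right inequality thus gives $\sigma\leq\frac12(\sigma+\tau)$, that is, $\sigma\leq\tau$.
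\end{proof}

\subsection{Restarting the Simulation}

The bound in (b) does not depend on $\tau$, whereas the bound in (c) shrinks with it. The rule for $\Loop$ exploits this by squaring $\tau$ at each restart.

\begin{lemma}
\label{lem:gap}
Let $n\in\Nat$, and let $t$ and $c$ be coins of biases $\tau\leq1/2$ and $\tau^{2n+1}$. If $M$ halts on $n$, then $\Prob(\Loop\,t\,c)=1$. Otherwise, $\Prob(\Loop\,t\,c)<2\tau$.
\end{lemma}

\begin{proof}
Let $t_j$ and $c_j$ be obtained from $t$ and $c$ by squaring $j$ times, and put $L_j=\Loop\,t_j\,c_j$. Then $|t_j|=\tau^{2^j}$ and $|c_j|=|t_j|^{2n+1}$. Relative to $t_j$, the pair $(c_j,t_j^2)$ represents $n$, and $(t_j,t_j^2)$ represents $0$. So $L_j$ rewrites to a term $U_j\,L_{j+1}$ such that $U_j\,\Omega$ represents the initial configuration on input $n$. Put $\alpha_j=\Prob(U_j\,\Omega)$.

Regard $k:\T$ as a fresh constant without a rule. Since rewriting takes place only at the head, for any $v$ the term $U_j\,v$ behaves exactly like $U_j\,k$ until the latter becomes $k$. Taking $v=\Omega$ shows that $U_j\,k$ reaches $\Te$ with probability $\alpha_j$. Taking $v=\Te$ and using Lemma~\ref{lem:round}(a) then shows that it reaches $k$ with probability $1-\alpha_j$. Thus the round starting at $L_j$ ends in $\Te$ with probability $\alpha_j$, and in $L_{j+1}$ with probability $1-\alpha_j$. A terminating run has finitely many rounds, so
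\[
\Prob(L_0)=\sum_{j\geq0}\alpha_j\prod_{i<j}(1-\alpha_i)=1-\prod_{j\geq0}(1-\alpha_j).
\]
If $M$ halts on $n$ after $T$ instructions, then $\alpha_j\geq4^{-T}$ for all $j$ by Lemma~\ref{lem:round}(b), and the infinite product is $0$. If $M$ does not halt on $n$, then Lemma~\ref{lem:round}(c) gives
\[
\Prob(L_0)\leq\sum_{j\geq0}\alpha_j\leq\sum_{j\geq0}\tau^{2^j}<\sum_{i\geq1}\tau^i\leq2\tau.\qedhere
\]
\end{proof}

The last two rules choose the input at random, and this yields the theorem.

\begin{theorem}
\label{th:main}
The set of almost surely terminating order-2 PHORS is $\Pi^0_2$-complete. In particular, it is $\Pi^0_1$-hard and undecidable.
\end{theorem}

\begin{proof}
Put $h_0=H$ and $h_{n+1}=h_n\cdot H^2$, so that $|h_n|=(1/2)^{2n+1}$. The rules for $S$ and $\All$ give
\[
\Prob(\G_M)=\sum_{n\geq0}2^{-(n+1)}\,\Prob(\Loop\,H\,h_n).
\]
By Lemma~\ref{lem:gap} with $\tau=1/2$, the number $\Prob(\Loop\,H\,h_n)$ is $1$ if $M$ halts on $n$, and smaller than $1$ otherwise. Hence $\Prob(\G_M)=1$ if and only if $M$ halts on every input. As $\G_M$ is computable from $M$, hardness follows from Fact~\ref{fact:cm}.

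For membership, let $\Prob_N(\G)$ be the probability of termination within $N$ steps. It is a rational number computable from $\G$ and $N$, and $\Prob(\G)=\sup_N\Prob_N(\G)$. For every rational $r$, and in particular for $r=1$, the inequality $\Prob(\G)\geq r$ is therefore equivalent to the $\Pi^0_2$ condition $\forall m\,\exists N.\ \Prob_N(\G)>r-2^{-m}$.
\end{proof}

The quantitative questions need no further construction.

\begin{corollary}
\label{cor:thresholds}
For a rational $r$, let $\Psi_{\sim r}$ be the set of order-2 PHORS $\G$ with $\Prob(\G)\sim r$.
\begin{enumerate}
\item If $0<r\leq1$, then $\Psi_{\geq r}$ and $\Psi_{=r}$ are $\Pi^0_2$-complete, and $\Psi_{<r}$ is $\Sigma^0_2$-complete.
\item If $0<r<1$, then $\Psi_{>r}$ is $\Sigma^0_1$-complete, and $\Psi_{\leq r}$ is $\Pi^0_1$-complete.
\item For no rational $\epsilon\in(0,1/2)$ is there an algorithm that, given an order-2 PHORS $\G$, returns a rational number within $\epsilon$ of $\Prob(\G)$.
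\end{enumerate}
\end{corollary}

\begin{proof}
We have just seen that $\Psi_{\geq r}$ is in $\Pi^0_2$, and $\Psi_{>r}$ is defined by the $\Sigma^0_1$ condition $\exists N.\ \Prob_N(\G)>r$. The other upper bounds follow by complement and intersection.

For (1), add to $\G_M$ a new start symbol $S'$ with the rule $S'=S\oplus_r\Omega$. The termination probability becomes $r$ if $M$ halts on every input, and is smaller otherwise.

For (2) and (3), change the start rule of $\G_M$ to $S=\Loop\,H^m\,H^{m(2n+1)}$, where $m\geq1$. By Lemma~\ref{lem:gap}, the termination probability is $1$ if $M$ halts on $n$, and smaller than $2^{1-m}$ otherwise. Choosing $2^{1-m}\leq r$ proves (2). If $2^{1-m}\leq1-2\epsilon$, then an approximation within $\epsilon$ is at least $1-\epsilon$ exactly when $M$ halts on $n$. This proves (3).
\end{proof}

\begin{remark}
All random choices in $\G_M$ are fair. Every non-terminal takes its arguments of type $\CT$ before those of type $\T$, and no argument of type $\CT$ contains a variable of type $\T$. So $\G_M$ is \emph{safe} in the sense of~\cite{KNU02}, as are the order-2 schemes of the original proof. Theorem~\ref{th:main} therefore remains true for safe order-2 PHORS with fair choices.
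\end{remark}

\section{Related Work}
\label{sec:related}

\noindent\textbf{The original proof.}
Passing a probability as a term of type $\T\to\T\to\T$, keeping a natural number in its exponent, and running every instance of a problem with positive probability are all ideas of~\cite[Section~3]{KDG20}. The rule for $\Mul$ appears in Remark~2.5 of that paper. Our proof dispenses with the Davis--Putnam--Robinson--Matiyasevich theorem, the table of monomials and the random walk. The fixpoint characterizations in~\cite{KDG20} are a separate contribution, which we neither use nor reprove.

\smallskip
\noindent\textbf{The proof by counter machines.}
The closest work is Appendix~C of~\cite{KDGrev}, whose proofs the authors of that paper credit to ChatGPT. From it we take the approximate simulation of a counter machine, the exponent $2n-1$ in the zero test, repeated squaring to make the errors summable, and the geometric choice of the input.

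That proof has two stages. The first separates termination probabilities above $14/15$ from those below $1/15$, which does not yet settle almost sure termination. The second adds a confidence coin, amplifies it by a majority vote of five, and analyzes one cubic recurrence for faithful runs and another for erroneous runs. Our main change is to replace the whole second stage by a fair choice to restart, whose effect is Lemma~\ref{lem:round}(a). We also simplify the first stage. There, a counter is stored in the odds of one coin, is updated by recursive procedures that multiply and divide odds, and is re-encoded at every step. With two coins per counter no division is needed, and the base stays fixed throughout a round.

\smallskip
\noindent\textbf{Related proof techniques.}
Comparing two numbers by a competition between rare events goes back to Freivalds~\cite{Freivalds81}. Condon and Lipton~\cite{CL89} used repeated competitions of this kind to let a probabilistic finite automaton check computations of a counter machine; see Rote~\cite{Rote24} for an exposition. Our $\Race$ is an instance of this idea, although we use no result about probabilistic automata. Representing a counter by two quantities that change in one direction only is a standard device. Xiao and Sun~\cite{XS26} recently used it for non-probabilistic schemes of order 4.

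\smallskip
\noindent\textbf{Other classes of programs.}
Kaminski and Katoen~\cite{KK15} proved that almost sure termination is $\Pi^0_2$-complete for a Turing-complete probabilistic language. The problem is decidable for order-1 PHORS, which correspond to recursive Markov chains~\cite{EY09,KDG20}, so the order in Theorem~\ref{th:main} cannot be lowered. It is also decidable for affine PHORS~\cite{LMO22} and for their extension by bounded exponentials~\cite{DFP26}.

\section{Conclusion}
\label{sec:conc}

We have derived the $\Pi^0_2$-completeness of almost sure termination for order-2 PHORS, and the impossibility of approximating their termination probabilities, from one simulation of counter machines. The argument uses only the ability to multiply coins, to race them, and to start again. In particular, a fragment of PHORS with decidable almost sure termination must exclude some of the schemes in Figure~\ref{fig:rules}.

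\end{document}
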